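\documentclass{article}
\usepackage{fullpage}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{The Sharp Phase Transition of\\ Maximum von Neumann Entropy Kernel Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum von Neumann entropy (Max-VNE) principle fills in a partially observed kernel matrix by choosing the consistent completion with the most diverse spectrum. We determine when this rule returns the true matrix, and what it returns otherwise. Consider an $n\times n$ normalized kernel matrix of rank $\delta n$ with delocalized range, whose off-diagonal entries are observed independently with probability $p$. We prove a sharp transition at an explicit value $p_c(\delta)$. Above it, the true matrix is with high probability the only positive semidefinite completion. Below it, the Max-VNE completion has full rank. The curve $p_c$ is the Donoho--Gavish--Montanari curve for dense Gaussian measurements, so that curve also governs entrywise sampling. Below the threshold, for kernels with delocalized eigenspaces, we compute the limiting spectrum of the completion and the exact factor by which it inflates the Vendi score. The results hold for deterministic matrices and include cosine kernels of Gaussian embeddings. The proof combines a freeness theorem for iterations that reuse one sampling mask with a method for making approximate certificates exact.
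\end{abstract}

\section{Introduction}
A kernel matrix $K$ with unit diagonal defines a density matrix $\rho=K/n$. Its von Neumann entropy (VNE), $S(\rho)=-\Tr(\rho\log\rho)$, measures how many directions the data occupy \cite{bach}, and $e^{S(\rho)}$ is the diversity measure known as the Vendi score \cite{vendi}. When only the entries in a set $\Omega$ are available, Wu and Farnia \cite{wu} propose the completion
\begin{equation}\label{eq:maxvne}
K^\star:=\arg\max\bigl\{S(Y/n):\ Y\succeq0,\ Y_{ij}=K_{ij}\text{ for }(i,j)\in\Omega\bigr\}.
\end{equation}
They justify this rule by a minimax game under the quantum log loss, and test low-rank implementations of it with $10\%$ of the entries. The game does not say how close $K^\star$ is to $K$. Indeed, entropy maximization favors high rank, which is the opposite of the usual bias in matrix completion. How many entries does the rule need to recover $K$, and how much spurious diversity does it create with fewer?

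For dense Gaussian measurements, the first question has an exact answer. A positive semidefinite (PSD) matrix of rank $\delta n$ is recovered by trace minimization once the number of measurements, divided by $n^2/2$, passes
\begin{equation}\label{eq:pc}
p_c(\delta):=\min_{0\le x\le2}\Bigl\{\delta(2-\delta)+\delta(1-\delta)x^2+(1-\delta)^2\int_x^2(u-x)^2\frac{\sqrt{4-u^2}}{2\pi}\,du\Bigr\};
\end{equation}
see \cite{oh,dgm,almt}. That analysis uses the rotation invariance of a measurement operator built from order $n^4$ independent Gaussians. A random mask has order $n^2$ random bits and no such invariance. Even the minimax-optimal guarantees for entrywise sampling ask for order $nr\log n$ entries at rank $r$ \cite{hariri,yan}, which exceeds the size of the matrix when $r=\delta n$.

In this paper, we prove that \eqref{eq:pc} is the exact threshold for completion from random entries, for every $\delta\in(0,1)$ (Theorem~\ref{thm:threshold}). The theorem concerns exact recovery of a deterministic matrix. It assumes only that the range is delocalized, and places no condition on the nonzero eigenvalues.

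We then solve the Max-VNE problem below the threshold (Theorem~\ref{thm:entropy}). The completion has the spectrum that one would obtain by adding a Wigner matrix to $K$ and passing the eigenvalues through a scalar function. Three scalar equations determine the noise level and the function. This gives the limit of the excess log loss in the game of \cite{wu}. As applications, we treat Gaussian embeddings and the existence of maximum likelihood estimates in dense Gaussian graphical models.

\section{Related Work}
Cand\`es and Recht \cite{cr} proved exact matrix completion by convex programming and plotted empirical phase diagrams, including for PSD matrices. Later work reduced the sample bound \cite{gross,dc}, recently to the optimal order over incoherent matrices \cite{hariri,yan}. These results do not locate the transition. Completion under a rank constraint is closely tied to graph rigidity \cite{sc}, for which a sharp threshold is known in fixed dimension \cite{lnpr}. Our setting differs because completions of every rank compete. To our knowledge, the exact threshold for convex completion from random entries at proportional rank had not been established.

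The Gaussian theory is due to Oymak and Hassibi \cite{oh}, Donoho, Gavish and Montanari \cite{dgm}, and Amelunxen et al.\ \cite{almt}. Gaussian thresholds were extended to measurements with independent coordinates in \cite{ot}, and to a class including random quadratic measurements in \cite{ash}. Neither class contains single entries. Ellipsoid fitting is another semidefinite problem with a Gaussian threshold, where approximate feasibility \cite{bm} was understood before exact feasibility \cite{ks}.

Our proof borrows several ideas. Analyzing a convex program through message passing goes back to Bayati and Montanari \cite{lasso}, and our iteration is of the orthogonal type introduced in \cite{oamp,vamp}. Universality of such iterations with coordinatewise nonlinearities is studied in \cite{dsl,wzf}, and our delocalization condition is modeled on that work. Here the nonlinearities act on eigenvalues. Lemma~\ref{lem:walk} is a version of the cactus expansion of traffic probability \cite{cdm,wzf}. Lemma~\ref{lem:sampling} is related to limit theorems for subsampled frames \cite{kunisky}. Correcting a certificate with fresh samples is the idea behind Gross's golfing scheme \cite{gross}, although our fresh batches are too small to contract the residual and serve only to randomize it.

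\section{Preliminaries}
\subsection{Kernel Completion from Random Entries}
A \emph{normalized kernel matrix} is a real PSD matrix with unit diagonal. A \emph{graph of density $p$} on $[n]$ contains each pair independently with probability $p$. The observed set $\Omega$ consists of the diagonal and the edges of such a graph $G$. Throughout, $p\in(0,1)$ is fixed and $n\to\infty$. We write w.h.p.\ for ``with probability tending to one.''

A \emph{completion} is a PSD matrix that agrees with $K$ on $\Omega$. Put $\rho^\star=K^\star/n$. Since $-x\log x$ has infinite slope at zero, $K^\star$ is positive definite whenever some completion is. In that case stationarity says that $\log K^\star$ vanishes outside $\Omega$. The quantum relative entropy, which is the excess log loss of $\rho^\star$, then satisfies
\begin{equation}\label{eq:pyth}
D(\rho\Vert\rho^\star):=\Tr\bigl(\rho(\log\rho-\log\rho^\star)\bigr)=S(\rho^\star)-S(\rho).
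\end{equation}

\subsection{Flat Matrices}
Let $\tau_n=\frac1n\Tr$. We write $\|M\|$ for the operator norm, $|M|_\infty$ for the largest absolute entry, and $|M|_k=\tau_n(|M|^k)^{1/k}$ for $k=1,2$. The entrywise product is denoted by $\circ$.

\begin{definition}[Flat matrix]
A sequence of real symmetric matrices $A=A_n$ is \emph{flat with law $\mu$} if $\|A\|$ is bounded, its spectral distribution converges to $\mu$, and $|A^m-\tau_n(A^m)I|_\infty\le n^{-1/2+o(1)}$ for every fixed $m$.
\end{definition}

\begin{definition}[Flat range]\label{def:range}
A sequence of PSD matrices $K$ has \emph{flat range} if there are invertible diagonal matrices $D$ and a constant $C$ such that the orthogonal projection $P$ onto the range of $DKD$ satisfies, with $P^\circ=P-\tau_n(P)I$,
\[
|P^\circ|_\infty\le n^{-1/2+o(1)},\qquad \max_i\sum_j(P^\circ_{ij})^4\le C/n .
\]
\end{definition}

Uniformly random subspaces satisfy these bounds, as do the ranges of Gram matrices of real equiangular tight frames.

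\subsection{Semicircular Elements}
We use basic free probability \cite{ms}. Let $a$ have law $\mu$, and let $w$ be a semicircular element of variance one that is free from $a$. They generate a von Neumann algebra with trace $\tau$, whose norms we again denote by $|\cdot|_k$. The law $\mu_s$ of $a+sw$ is the limiting spectrum of a matrix with law $\mu$ plus $s$ times a standard Wigner matrix. Matrices \emph{converge} to elements of such an algebra if the normalized traces of all polynomials in them converge in probability.

\section{The Phase Transition of Max-VNE Completion}
\subsection{The Threshold for Exact Recovery}

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $K$ be a sequence of normalized kernel matrices with flat range and $\mathrm{rank}(K)/n\to\delta\in(0,1)$. Then:
\begin{enumerate}
\item If $p>p_c(\delta)$, then w.h.p.\ $K$ is the only completion. In particular, $K^\star=K$.
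\item If $p<p_c(\delta)$, then w.h.p.\ $K$ has a positive definite completion. In particular, $K^\star$ has rank $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:above} for item 1 and Appendix~\ref{app:below} for item 2.
\end{proof}

Above the threshold the ambiguity set is a single point, so the R\'enyi and trace-entropy principles of \cite{wu} are exact as well. We make no claim at $p=p_c(\delta)$ or for rank $o(n)$.

\subsection{Spectrum and Entropy below the Threshold}
For $\lambda>0$ and $\gamma\in\R$, let $\eta=\eta_{\lambda,\gamma}:\R\to(0,\infty)$ be the inverse of the function $y\mapsto y+\lambda(\log y+\gamma)$. Note that $p_c(1)=1$, so the next result covers full-rank kernels at every $p$.

\begin{theorem}[Limit of the Max-VNE Completion]\label{thm:entropy}
Let the normalized kernel matrices $K$ be flat with law $\mu$. Assume that $\mu$ is not a point mass and is supported in $\{0\}\cup[c,\infty)$ for some $c>0$. Let $\delta=1-\mu(\{0\})$ and $p<p_c(\delta)$. Then:
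\begin{enumerate}
\item There is a unique triple $(s,\lambda,\gamma)$ with $s,\lambda>0$ such that
\begin{equation}\label{eq:scalar}
\int\eta\,d\mu_s=1,\quad \iint\frac{\eta(x)-\eta(x')}{x-x'}\,d\mu_s(x)\,d\mu_s(x')=p,\quad \int(x-\eta(x))^2\,d\mu_s=(1-p)s^2 .
\end{equation}
\item The spectral distribution of $K^\star$ converges weakly, in probability, to the image of $\mu_s$ under $\eta$.
\item W.h.p.\ $K^\star\succ0$, and in probability
\begin{equation}\label{eq:gap}
D(\rho\Vert\rho^\star)=S(\rho^\star)-S(\rho)\ \longrightarrow\ \int x\log x\,d\mu-\int\eta\log\eta\,d\mu_s\ >\ 0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:below}.
\end{proof}

The Vendi score of the completion thus exceeds the true score by a factor that converges to the exponential of the limit in \eqref{eq:gap}.

\subsection{Outline of the Argument}
We repeatedly apply a matrix polynomial and multiply the result entrywise by the centered mask. Suppose each polynomial is centered and uncorrelated with its input. Then the iterates behave like Wigner matrices free from $K$, although they all use the same mask (Lemma~\ref{lem:free}). A suitable iteration contracts. It produces an approximate positive definite completion below $p_c$, and an approximate certificate of uniqueness above $p_c$.

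It remains to remove the error without moving the threshold. Below $p_c$, a slight thinning of the mask turns the error into centered noise of small operator norm. Above $p_c$, the certificate must also annihilate the range of $K$ exactly. We show that this linear system is well conditioned (Lemma~\ref{lem:sampling}), which controls its solution in Frobenius norm. Three rounds of resampling then spread the variance of the error evenly over the entries and give control in operator norm.

\section{Applications to Machine Learning}
\subsection{Cosine Kernels of Gaussian Embeddings}
\begin{corollary}\label{cor:gauss}
Let $z_1,\dots,z_n$ be independent $N(0,\Sigma)$ vectors in $\R^r$, independent of $G$, with $r/n\to\delta\in(0,1)$. Let $K_{ij}=\langle z_i,z_j\rangle/(\|z_i\|\|z_j\|)$. The conclusions of Theorem~\ref{thm:threshold} hold for every nonsingular $\Sigma$. Those of Theorem~\ref{thm:entropy} hold if the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and have a limiting distribution.
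\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Existence of the Maximum Likelihood Estimate}
In the Gaussian graphical model on $G$, the maximum likelihood estimate exists exactly when the sample covariance, restricted to $\Omega$, has a positive definite completion \cite{uhler}.

\begin{corollary}\label{cor:mle}
Fit the centered Gaussian graphical model on a graph of density $p$ to $r$ independent samples from $N(0,I_n)$, drawn independently of the graph, where $r/n\to\delta\in(0,1)$. W.h.p.\ the estimate exists if $p<p_c(\delta)$ and does not exist if $p>p_c(\delta)$.
\end{corollary}
\begin{proof}
After diagonal scaling, the sample covariance is the matrix $K$ of Corollary~\ref{cor:gauss} with $\Sigma=I$.
\end{proof}

\section{Numerical Values of the Threshold}
Table~\ref{tab:pc} evaluates \eqref{eq:pc} and compares it with the fraction $\delta(2-\delta)$ of free parameters. At the $10\%$ observation rate used in \cite{wu}, kernels with flat range are recovered up to rank about $0.024n$. As $\delta\to0$ we have $p_c(\delta)\sim6\delta$, which corresponds to $3nr$ observed pairs.

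\begin{table}[h]
\caption{The recovery threshold and the parameter count.}\label{tab:pc}
\centering
\begin{tabular}{lccccc}
\toprule
Relative rank $\delta$ & 0.01 & 0.024 & 0.1 & 0.25 & 0.5\\
\midrule
$\delta(2-\delta)$ & 0.020 & 0.047 & 0.190 & 0.438 & 0.750\\
$p_c(\delta)$ & 0.046 & 0.100 & 0.315 & 0.588 & 0.844\\
\bottomrule
\end{tabular}
\end{table}

\begin{appendices}
\section{Proofs}
\subsection{Notation and Concentration Inequalities}
Constants $c,C>0$ do not depend on $n$ or on the accuracy parameter $\varepsilon$ used below. We write $X\prec\zeta$ if $\|X\|_{L^k}\le n^{o(1)}\zeta$ for every fixed $k$, uniformly in any matrix indices. Let $(E_e)$ be the standard Frobenius-orthonormal basis of the symmetric matrices $\mathbb{S}^n$, and let $M_e=\Tr(ME_e)$. The maps $\cP_G$ and $\cP_{G^c}$ keep the off-diagonal entries inside and outside $G$, respectively. We use three known inequalities.

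First, let $X$ be a function of independent variables, and let $X^{(h)}$ be its value after the $h$th variable is resampled. For $k\ge2$, the moment Efron--Stein inequality \cite{bblm} gives
\begin{equation}\label{eq:es}
\|X-\E X\|_{L^k}\le C\sqrt k\,\Bigl\|\bigl(\textstyle\sum_h(X-X^{(h)})^2\bigr)^{1/2}\Bigr\|_{L^k}.
\end{equation}

Second, let $\xi_e$ be independent and centered with $|\xi_e|\le L$, and let $A_e$ be fixed $d_1\times d_2$ matrices. With $v=\sup_{\|x\|\le1}\|\sum_ex_eA_e\|_F$,
\begin{equation}\label{eq:bbvh}
\E\Bigl\|\sum_e\xi_eA_e\Bigr\|\le CL\Bigl(\Bigl\|\sum_eA_e^\top A_e\Bigr\|^{1/2}+\Bigl\|\sum_eA_eA_e^\top\Bigr\|^{1/2}+v\log^{3/2}(d_1+d_2)\Bigr).
\end{equation}
This is the Gaussian bound of \cite{bbvh}, combined with symmetrization and contraction. In particular, for fixed $R\in\mathbb{S}^n$ and the symmetric matrix $\xi$ with entries $\xi_e$,
\begin{equation}\label{eq:rows}
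\E\|\xi\circ R\|\le CL\bigl(\max_i(R^2)_{ii}^{1/2}+|R|_\infty\log^{3/2}n\bigr).
\end{equation}

Third, let $\Pi$ be an orthogonal projection on $\R^N$ with diagonal entries at most $\ell$. Let $D$ be diagonal with independent Bernoulli$(\kappa)$ entries. The matrix Chernoff bound \cite{tropp} gives
\begin{equation}\label{eq:chernoff}
\Pr\bigl(\Pi D\Pi\succeq\tfrac\kappa2\Pi\bigr)\ge1-Ne^{-\kappa/(8\ell)}.
\end{equation}

\subsection{Freeness under a Reused Mask}
In this subsection $A$ is flat with law $\mu$, and $G$ has fixed density $\beta\in(0,1)$. Let $B$ have zero diagonal and off-diagonal entries
\[
B_{uv}=\frac{\beta-\mathbf 1\{uv\in G\}}{\sqrt{\beta(1-\beta)}} .
\]
These entries are bounded and centered, with variance one.

A \emph{walk} is a sequence $i_0,\dots,i_m\in[n]$, and its \emph{weight} is $\prod_tA_{i_{t-1}i_t}$. The weight of a family of walks is the product of their weights. Its \emph{pattern} records which positions carry equal indices. Lengths and patterns stay fixed as $n$ grows. A closed walk is \emph{crossing} if it visits $u,v,u,v$ in this cyclic order for some $u\ne v$.

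Cutting a noncrossing closed walk at two visits to $u$ gives two noncrossing closed walks that share only $u$. Conversely, two such walks concatenate to a noncrossing walk.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item Fix the pattern and the endpoints of a family of walks, $k$ of which have distinct endpoints. The total weight of all such families is at most $n^{-k/2+o(1)}$ in absolute value.
\item The total weight of the closed walks at $u$ with pattern $\pi$ converges, uniformly in $u$, to a number $c(\pi)$. If $\pi$ is crossing, then $c(\pi)=0$. If a noncrossing $\pi$ is cut into $\pi_1,\pi_2$ as above, then $c(\pi)=c(\pi_1)c(\pi_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By inclusion--exclusion, for item 1 and for the convergence in item 2 it suffices to treat sums in which only equalities of indices are imposed. Such a sum is described by a multigraph that is an edge-disjoint union of walks between \emph{roots}, the distinct prescribed indices. Every other vertex is summed freely and has positive even degree.

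Split each edge label $M$ as $\tau_n(M)I+M^\circ$. An identity label contracts its edge, and gives zero if that edge joins distinct roots. If a free vertex has degree two, sum over it. This replaces two edges by one, labeled by a polynomial in $A$, which we split again. These steps preserve the decomposition into walks and the number $k$.

We arrive at boundedly many terms with convergent coefficients, in which all labels are centered and all free vertices have degree at least four. The root degrees sum to at least $2k$, so a term with $V$ free vertices has at least $2V+k$ edges. By flatness it is at most $n^{V-(2V+k)/2+o(1)}$. This proves item 1. For one closed walk, a terminal graph either has no edges, or has root degree at least two and contributes at most $n^{-1/2+o(1)}$. This proves uniform convergence.

Consequently $c(\pi)$ is the limit of $1/n$ times the total weight over all starting indices, and does not depend on the starting position. For a crossing pattern, fix $u,v$ and apply item 1 with $k=4$. The bound is $n^{-1}n^2n^{-2+o(1)}\to0$. Finally, the product of the sums at $u$ for $\pi_1$ and $\pi_2$ is the sum for $\pi$ plus sums in which the two walks share another index. The latter patterns are crossing.
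\end{proof}

Let $\cW$ be the linear span, with coefficients independent of $n$, of the matrices
\[
M_{uv}=\sum_{i_0=u,\,i_1,\dots,\,i_m=v}\chi(i_0,\dots,i_m)\prod_{t=1}^mA_{i_{t-1}i_t}\prod_{(t,t')\in\mathcal I}B_{i_ti_{t'}} .
\]
Here $m\ge0$, the function $\chi$ depends only on the pattern, and $\mathcal I$ is a fixed multiset of pairs of positions, called \emph{chords}. The \emph{value} of the chord $(t,t')$ is $\{i_t,i_{t'}\}$.

Regard the entries of $M$ as formal polynomials in $B$. Define $M^\flat$ to have zero diagonal, and for $u\neq v$ let $M^\flat_{uv}$ be $M_{uv}$ with the variable $B_{uv}=B_{vu}$ set to zero. This only restricts the allowed patterns. Hence $\cW$ is closed under products, transposition, $\flat$, $B\circ{}$, $\cP_G$ and $\cP_{G^c}$.

\begin{lemma}\label{lem:entries}
If $M\in\cW$, then $M_{uv}\prec n^{-1/2}$ for $u\ne v$. There is also a number $\tau(M)$ such that $\max_u|M_{uu}-\tau(M)|\to0$ in every $L^k$.
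\end{lemma}
\begin{proof}
The expectation of a product of chord variables depends only on the pattern. Apply Lemma~\ref{lem:walk} to even moments. It shows that any sum over walks with chords, in which $k$ segments have prescribed distinct endpoints, is $\prec n^{-k/2}$. The case $k=1$ is the first claim. Lemma~\ref{lem:walk} also shows that $\E M_{uu}$ converges uniformly to some $\tau(M)$.

The terms of $M_{uu}$ that contain $B_{xy}$ come from closed walks through $u,x,y$. Group them by pattern and by the positions of $x$ and $y$, and cut the walk there. Their sum is $\prec n^{-3/2}$ if $u\notin\{x,y\}$, and $\prec n^{-1}$ otherwise. By \eqref{eq:es},
\[
M_{uu}-\E M_{uu}\prec(n^2n^{-3}+n\,n^{-2})^{1/2}\le 2n^{-1/2}.
\]
Since this holds for all moments, it also controls the maximum over $u$.
\end{proof}

Call $H=B\circ F^\flat$, with $F\in\cW$ symmetric, a \emph{cavity matrix}.

\begin{lemma}[Freeness]\label{lem:free}
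\begin{enumerate}
\item For cavity matrices $H_j=B\circ F_j^\flat$, the tuple $(A,H_1,\dots,H_k)$ converges to $(a,h_1,\dots,h_k)$. Here $(h_j)$ is a semicircular family free from $a$, with $\tau(h_jh_l)=\tau(F_j^\flat F_l^\flat)$.
\item Let $H$ be a cavity matrix with limit $h$. Let $\Phi$ be a real self-adjoint polynomial with $\tau(\Phi(a,h))=\tau(\Phi(a,h)h)=0$. Then $|\Phi(A,H)-\Phi(A,H)^\flat|_2\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the expected trace of a monomial in $A$ and the $H_j$ as a sum over closed walks. Each factor $H_j$ contributes a \emph{block}. This is a segment from some $u$ to some $v\ne u$, with an \emph{outer} chord of value $\{u,v\}$ and \emph{inner} chords whose values differ from $\{u,v\}$. Call the positions between consecutive factors \emph{junctions}. A pattern survives in the limit only if it is noncrossing, every chord has distinct end indices, and every chord value occurs at least twice.

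\emph{Structure of surviving patterns.} Take a block $X$ from $u$ to $v$. Another block $X'$ must have a chord of value $\{u,v\}$. A noncrossing walk passes once from $u$ to $v$ and once back. So $X'$ is the only other block that visits both indices, and it contains a passage from $v$ to $u$.

This passage and $X$ form a closed walk $\Gamma$. The remainder consists of a closed walk $\Gamma_v$ at $v$ and a closed walk $\Gamma_u$ at $u$, either of which may be trivial. They share no index with each other, and they meet $\Gamma$ only at $v$ and $u$, respectively. The block $X'$ starts at some $x\in\Gamma_v$ and ends at some $y\in\Gamma_u$. Its outer chord must be repeated in another block. Every block other than $X$ and $X'$ lies within $\Gamma_v$ or within $\Gamma_u$, so that other block is $X$. Hence $x=v$ and $y=u$.

Thus each block $X$ has a unique partner $X'$ with reversed endpoints. Cutting at these endpoints, the closed walk $XX'$ meets the rest of the walk only at $u$ and $v$. In particular,
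\begin{equation}\label{eq:junction}
\text{no inner chord has both of its indices equal to indices at junctions.}
\end{equation}

\emph{Item 1.} Let $M$ be a monomial, and classify the patterns of $\Tr(H_jM)$ by the partner of the first block. For $M=UH_lV$, they correspond to triples of noncrossing patterns for $H_jH_l$, $U$ and $V$. The three parts have no chord value in common, so the expectation factors. The numbers $c(\pi)$ factor by Lemma~\ref{lem:walk}. Therefore
\begin{equation}\label{eq:sd}
\tau(H_jM)=\sum_{M=UH_lV}\tau(H_jH_l)\,\tau(U)\,\tau(V).
\end{equation}
Together with traciality and the law of $a$, this recursion determines all moments. It is the recursion of a semicircular family free from $a$. Since $B_{uv}$ is independent of the entries $(F_j^\flat)_{uv}$, we have $\tau(H_jH_l)=\tau(F_j^\flat F_l^\flat)$. Lemma~\ref{lem:entries} gives convergence in probability.

\emph{Item 2.} Write $\Phi=\Phi(A,H)$. Let $\Phi^\natural\in\cW$ have zero diagonal, and let $\Phi^\natural_{uv}$ be $\Phi_{uv}$ with only $H_{uv}=H_{vu}$ set to zero. The $(u,v)$ entry of $\Phi^\natural-\Phi^\flat$ consists of terms with an inner chord of value $\{u,v\}$. In the expansion of $\E|\Phi^\natural-\Phi^\flat|_2^2$, both $u$ and $v$ sit at junctions. By \eqref{eq:junction}, this expectation tends to zero.

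Expanding in $H_{uv}$ and using Lemma~\ref{lem:entries}, we get for $u\ne v$
\[
\Phi_{uv}-\Phi^\natural_{uv}-H_{uv}\sum_{\Phi=UHV}U_{uu}V_{vv}\prec n^{-1},
\]
where the sum is extended linearly from monomials. The diagonal of $\Phi$ tends uniformly to zero. Hence $|\Phi-\Phi^\natural-dH|_2\to0$, where $d=\sum_{\Phi=UHV}\tau(U)\tau(V)$. By \eqref{eq:sd}, $d\,\tau(h^2)=\tau(\Phi(a,h)h)=0$, so $|dH|_2\to0$.
\end{proof}

\subsection{The Limiting Entropy Problem}
We treat two settings together. The first will produce completions, and the second certificates of uniqueness.
\begin{itemize}
\item[(P)] $A\succeq0$ is flat, and its law $\mu$ has mean one and is as in Theorem~\ref{thm:entropy}. We set $q=1$ and $b=a$, and assume $0<\beta<p_c(\delta)$.
\item[(D)] $A=P$ is a flat projection with $\tau_n(P)\to\delta\in(0,1)$. We set $q=1-a$ and $b=1$, and assume $0<\beta<1-p_c(\delta)$.
\end{itemize}
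In both settings, consider the convex problem
\begin{equation}\label{eq:limit}
\varphi(\beta):=\min\bigl\{\tau(y\log y):\ y\in L^2(\tau),\ y=qyq\succeq0,\ \tau(y)=1,\ \sqrt\beta\,|y-b|_2\le\tau(yw)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:slater}
Some feasible $y$ satisfies the last constraint in \eqref{eq:limit} strictly, and $b$ is not a minimizer.
\end{lemma}
\begin{proof}
Suppose $\delta<1$, and let $q_0$ be the kernel projection of $a$. Relative to $q_0$, the element $w_0=q_0wq_0$ is semicircular with variance $1-\delta$. Choose $t>0$ with $\tau((w_0-tq_0)_+)=\delta t$, and put
\[
z=(tq_0-w_0)_+,\qquad d=w-t+z .
\]
Then $\tau(z)=t$, $\tau(d)=0$ and $q_0dq_0=(w_0-tq_0)_+$. It follows that $w=d-(z-t)$ is an orthogonal decomposition. Moreover,
\[
|d|_2^2=1-(1-\delta)^2+\delta t^2+\tau\bigl((w_0-tq_0)_+^2\bigr).
\]
With $t=x\sqrt{1-\delta}$, the right side is the convex function in \eqref{eq:pc}, and the equation for $t$ is its stationarity condition. Thus
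\begin{equation}\label{eq:moreau}
\tau(dw)=|d|_2^2=p_c(\delta),\qquad-\tau(zw)=|z-t|_2^2=1-p_c(\delta).
\end{equation}

In setting (D), build $z$ from $-w$ in place of $w$. By \eqref{eq:moreau}, $z/t$ is strictly feasible. The element $b=1$ is not feasible.

In setting (P), take $d'=d+\theta(1-a)$ with $\theta>0$ so small that $\tau(d'w)>\sqrt\beta|d'|_2$. We have $q_0d'q_0\succeq\theta q_0$, and $a$ is bounded below on $1-q_0$. A Schur complement gives $y=a+ud'\succeq u\theta/2$ for small $u>0$. This $y$ is strictly feasible. A mass $1-\delta$ of its spectrum lies in $[u\theta/2,Cu]$, and its other quantiles are within $Cu$ of those of $a$. Hence
\[
\tau(y\log y)\le\tau(a\log a)-cu\log(1/u)+Cu<\tau(a\log a)
\]
for small $u$. If $\delta=1$, take $d=w$ and the same $d'$ and $y$. The derivative of the objective at $u=0$ is then $\theta\,\tau((1-a)\log a)<0$.
\end{proof}

\begin{lemma}\label{lem:kkt}
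There are $s,\lambda>0$ and $\gamma\in\R$ such that $y=q\,\eta\bigl(q(b+sw)q\bigr)q$ and $\Delta=y-b$ satisfy
\begin{equation}\label{eq:fixed}
\tau(\Delta)=0,\qquad\tau(\Delta w)=\beta s,\qquad|\Delta|_2^2=\beta s^2 .
\end{equation}
The triple is unique, $y$ minimizes \eqref{eq:limit}, and every feasible $y'$ satisfies
\begin{equation}\label{eq:pinsker}
\tau(y'\log y')\ge\tau(y\log y)+\tfrac12|y'-y|_1^2 .
\end{equation}
The function $\varphi$ is continuous on the stated range of $\beta$.
\end{lemma}
\begin{proof}
The feasible set is closed and convex in $L^2$. It is bounded because $\tau(yw)\le2$. The objective is finite, convex and weakly lower semicontinuous, being the supremum of $\tau(yx)-\tau(e^{x-1})$ over bounded self-adjoint $x$. So a minimizer $y$ exists.

By Lemma~\ref{lem:slater}, $y\ne b$, and the two scalar constraints have Lagrange multipliers. The multiplier $\nu$ of the inequality is positive, since otherwise $y=q/\tau(q)$, which is infeasible. The inequality is therefore tight, and \eqref{eq:fixed} holds with $s=|y-b|_2/\sqrt\beta$.

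Put $\lambda=s/\nu$. At $y$, the inequality term of the Lagrangian has gradient $(y-b-sw)/\lambda$. So, for some $\gamma$, $y$ also minimizes the strictly convex function
\[
x\mapsto\tau(x\log x)+(\gamma-1)\tau(x)+\frac1{2\lambda}|x-b-sw|_2^2
\]
over $x=qxq\succeq0$. The element $q\,\eta(q(b+sw)q)q$ is a stationary point of this function, so it equals $y$.

Conversely, take any triple satisfying \eqref{eq:fixed}. On the range of $q$ we have $\lambda(\log y+\gamma)=q(sw-\Delta)q$, and $\tau(\Delta(sw-\Delta))=0$. For feasible $y'=b+\Delta'$, Cauchy--Schwarz gives
\[
\lambda\,\tau((y'-y)\log y)=s\,\tau(\Delta'w)-\tau(\Delta'\Delta)\ge0 .
\]
The quantum Pinsker inequality now yields \eqref{eq:pinsker}. Hence $y$ is the unique minimizer, and it determines $s$. It also determines $\lambda$ and $\gamma$, because it is not a multiple of $q$.

The function $\varphi$ is nondecreasing. Mixing $y$ with a strictly feasible point gives right continuity. As $\beta'\uparrow\beta$, any weak limit point of the minimizers is feasible at $\beta$, which gives left continuity.
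\end{proof}

\subsection{Approximate Solutions for Finite Matrices}
In both settings $b$ is a polynomial in $a$, and $b(A)$ denotes the corresponding matrix.

\begin{proposition}\label{prop:transfer}
Assume (P) or (D), let $G$ have density $\beta$, and let $y,s$ be as in Lemma~\ref{lem:kkt}. For every $\varepsilon>0$ there is a cavity matrix $H$ such that $(A,H)$ converges to $(a,sw)$ and the following holds. If $f$ is a real self-adjoint polynomial with $|f(a,sw)-y|_2\le\varepsilon$, then w.h.p.\ both
\[
R=\cP_G\bigl(f(A,H)-b(A)\bigr)\quad\text{and}\quad R'=\cP_{G^c}\bigl(f(A,H)-b(A)-H\bigr)
\]
have entries of size at most $n^{-1/4}$ and rows of Euclidean norm at most $C\varepsilon$.
\end{proposition}
\begin{proof}
For $h$ semicircular of variance $s^2$ and free from $a$, define
\[
\Delta(h)=q\,\eta\bigl(q(b+h)q\bigr)q-b,\qquad F(h)=\frac{\Delta(h)-\beta h}{\sqrt{\beta(1-\beta)}} .
\]
By \eqref{eq:fixed},
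\begin{equation}\label{eq:F}
\tau(F(h))=0,\qquad\tau(F(h)h)=0,\qquad|F(h)|_2=s .
\end{equation}

Let $(h,h')$ be a semicircular family free from $a$, with both variances equal to $s^2$. Write $h'$ as a multiple of $h$ plus a centered element free from $(a,h)$. This gives $\tau(\Delta(h)h')=\beta\tau(hh')$, and therefore
\[
\tau\bigl((\Delta(h)-\Delta(h'))(h-h')\bigr)=\beta|h-h'|_2^2 .
\]
On a bounded interval containing the relevant spectra, $\eta'=\eta/(\eta+\lambda)$ lies in $[0,\theta]$ for some $\theta\in(\beta,1)$. Integrate the scalar inequality $(\eta(x)-\eta(x'))^2\le\theta(\eta(x)-\eta(x'))(x-x')$ against the trace of the product of the two spectral measures. We get $|\Delta(h)-\Delta(h')|_2^2\le\theta\beta|h-h'|_2^2$. Hence
\begin{equation}\label{eq:contract}
|F(h)-F(h')|_2\le\theta'|h-h'|_2,\qquad\theta'=\sqrt{\frac{\theta-\beta}{1-\beta}}<1 .
\end{equation}

Approximate $\eta$ by a polynomial, subtract multiples of $1$ and $h$ from the resulting approximation of $F$, and rescale. This gives a real self-adjoint polynomial $\Phi(a,h)$ that is within $\varepsilon$ of $F(h)$ in $|\cdot|_2$ and satisfies \eqref{eq:F} exactly. Since $\mu$ has positive variance, some multiple $H_0$ of $B\circ A^\flat$ has limiting variance $s^2$. Set
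\[
H_{t+1}=B\circ\Phi(A,H_t)^\flat .
\]
By Lemma~\ref{lem:free} and induction, the limits $h_t$ form a semicircular family free from $a$, each with variance $s^2$. The same lemma gives $|H_{t+1}-B\circ\Phi(A,H_t)|_2\to0$ and, with \eqref{eq:contract},
\[
|h_{t+1}-h_t|_2=|\Phi(a,h_t)-\Phi(a,h_{t-1})|_2\le\theta'|h_t-h_{t-1}|_2+2\varepsilon .
\]
Fix $t$ with $|h_{t+1}-h_t|_2\le C\varepsilon$, and put $H=H_t$. The polynomial $F_f=(f-b-\beta h)/\sqrt{\beta(1-\beta)}$ is within $C\varepsilon$ of $\Phi$. So $|H-B\circ F_f(A,H)|_2\le C\varepsilon$ w.h.p. Substituting the two values of $B_{uv}$ gives
\[
H-B\circ F_f(A,H)=\frac R\beta-\frac{R'}{1-\beta}.
\]
The supports of $R$ and $R'$ are disjoint, so $|R|_2,|R'|_2\le C\varepsilon$ w.h.p. Apply Lemma~\ref{lem:entries} to $R,R'$ for the entries, and to their squares for the rows.
\end{proof}

Since $\eta$ is continuous and positive, we may always choose
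\begin{equation}\label{eq:sos}
f(a,h)=q\bigl(c+g(q(b+h)q)^2\bigr)q,
\end{equation}
where $g$ is a real polynomial and $c+g^2$ approximates $\eta$ uniformly on the limiting spectrum. The constant $c>0$ does not depend on $\varepsilon$. Then $f(A,H)\succeq c\,q(A)$ for every realization of the mask.

\subsection{Proof of Theorem~\ref{thm:threshold}, Item 2, and of Theorem~\ref{thm:entropy}}\label{app:below}
\paragraph{An exact completion.}
Let $A$ be as in (P), and let $p<p_+<p_c(\delta)$. Generate $G$ by keeping each edge of a graph $G_+$ of density $p_+$ with probability $p/p_+$. Apply Proposition~\ref{prop:transfer} to $G_+$ with $f$ as in \eqref{eq:sos}. This gives $Y=f(A,H)\succeq cI$ and $R=\cP_{G_+}(Y-A)$.

Let $\xi$ equal $1$ on $G$, $-p/(p_+-p)$ on $G_+\setminus G$, and zero elsewhere. Given $G_+$, its entries are independent, centered and bounded. The matrix
\[
Y'=Y-\xi\circ R-\mathrm{diag}(Y-A)
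\]
agrees with $A$ on $\Omega$. By Lemma~\ref{lem:entries}, the diagonal term has norm at most $C\varepsilon$ w.h.p. By \eqref{eq:rows} and Markov's inequality, $\|Y'-Y\|\le C\sqrt\varepsilon$ with probability at least $1-C\sqrt\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, $A$ has a positive definite completion w.h.p.

\paragraph{Proof of Theorem~\ref{thm:threshold}, item 2.}
Apply this to $A=P/\delta$, with $P$ and $D$ as in Definition~\ref{def:range}. The matrix $Y'-A$ vanishes on $\Omega$ and is positive definite on $\ker P=\ker(DKD)$. So $DKD+u(Y'-A)\succ0$ for small $u>0$. Undoing the diagonal scaling gives a positive definite completion of $K$. \qed

\paragraph{Proof of Theorem~\ref{thm:entropy}.}
Take $A=K$, and let $y_\beta$ be the minimizer of \eqref{eq:limit}. By \eqref{eq:sd} and polynomial approximation, $\tau(\eta(a+sw)w)$ is $s$ times the double integral in \eqref{eq:scalar}. The last integral in \eqref{eq:scalar} is $|\Delta-sw|_2^2$. So \eqref{eq:scalar} is equivalent to \eqref{eq:fixed} with $\beta=p$, and Lemma~\ref{lem:kkt} proves item 1.

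Call an error \emph{negligible} if it tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$. Convergence of moments and Weyl's inequality show that $\tau_n(Y'\log Y')-\varphi(p_+)$ is negligible. Now $K^\star$ minimizes $\tau_n(Y\log Y)$ among completions. Letting $p_+\downarrow p$, we get
\begin{equation}\label{eq:upper}
\tau_n(K^\star\log K^\star)\le\varphi(p)+o(1)\quad\text{in probability.}
\end{equation}

For the converse, take $p_-<p$. Write $G=G_-\cup G_1$ with independent graphs of densities $p_-$ and $\kappa>0$. Use the parameters of Lemma~\ref{lem:kkt} and the matrix $H$ of Proposition~\ref{prop:transfer} for $G_-$. Choose a polynomial $\ell$, bounded above on $\R$, that is within $\varepsilon/\lambda$ of $\log\eta$ on the limiting spectrum. A constant minus a square will do. Put $\Lambda=\ell(K+H)$.

The polynomial $f=a+h-\lambda(\ell(a+h)+\gamma)$ is within $\varepsilon$ of $y_{p_-}$, and for this choice $R'=-\lambda\cP_{G_-^c}\Lambda$. Let
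\[
N=(1-\mathbf 1_{G_1}/\kappa)\circ\cP_{G_-^c}\Lambda .
\]
By \eqref{eq:rows}, $\|N\|$ is negligible. The matrix $\Lambda-N$ vanishes outside $\Omega$, so
\[
|\tau_n((K^\star-K)\Lambda)|=|\tau_n((K^\star-K)N)|\le2\|N\| .
\]
Up to negligible errors, $\tau_n(e^\Lambda)=1$ and $\tau_n(K\Lambda)=\tau(a\log y_{p_-})$. The latter equals $\varphi(p_-)$, because \eqref{eq:fixed} gives $\lambda\tau(\Delta\log y_{p_-})=\tau(\Delta(sw-\Delta))=0$. With $Y_-=e^\Lambda/\tau_n(e^\Lambda)$, Pinsker's inequality therefore gives, up to a negligible error,
\begin{equation}\label{eq:lower}
\tau_n(K^\star\log K^\star)\ge\varphi(p_-)+\tfrac12|K^\star-Y_-|_1^2 .
\end{equation}

Let $p_-\uparrow p$. By \eqref{eq:upper} and \eqref{eq:lower}, $\tau_n(K^\star\log K^\star)\to\varphi(p)$. By Lemma~\ref{lem:slater}, $\varphi(p)<\tau(a\log a)$. Since $S(Y/n)=\log n-\tau_n(Y\log Y)$ when $\tau_n(Y)=1$, item 3 follows from \eqref{eq:pyth}.

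The same two bounds make $|K^\star-Y_-|_1$ arbitrarily small. This norm bounds the Wasserstein-1 distance between the two spectra. The spectral distribution of $Y_-$ approaches the law of $y_{p_-}$. Finally, \eqref{eq:pinsker} gives $|y_p-y_{p_-}|_1^2\le2(\varphi(p)-\varphi(p_-))\to0$. This proves item 2. \qed

\subsection{Sampling a Subspace without a Logarithmic Loss}
\begin{lemma}\label{lem:sampling}
Let $\Pi$ be orthogonal projections on $\R^N$ with $|\Pi-\alpha_NI|_\infty\le N^{-c}$ and $\alpha_N\to\alpha\in(0,1)$. Let $D$ be diagonal with independent Bernoulli$(p)$ entries, where $p>\alpha$. Then there is a constant $c'>0$ such that $\Pi D\Pi\succeq c'\Pi$ w.h.p.
\end{lemma}
\begin{proof}
Write $D=\max(D_1,D_2)$ with independent masks of densities $p_1\in(\alpha,p)$ and $\kappa>0$. We show that the directions missed by $D_1$ are spread over the coordinates, so that $D_2$ detects them.

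\emph{Alternating products.} Let $J=\Pi-\alpha_NI$, $V=D_1-p_1I$ and $W_k=J(VJ)^k$. These matrices have norm at most one. Put $\omega_k=\max_{j\le k}|W_j|_\infty$.

Change $V_{hh}$ by at most one, and expand $W_k$ in this rank-one perturbation. The change in $(W_k)_{ef}$ is bounded by a sum of at most $2^k$ terms $|(W_i)_{eh}(W_j)_{hf}|$ with $i,j<k$. As a vector indexed by $h$, each term has Euclidean norm at most $\omega_{k-1}$. This bounds the right side of \eqref{eq:es}.

For the mean, write $(W_k)_{ef}=\sum_hJ_{eh}V_{hh}(W_{k-1})_{hf}$. Since $V_{hh}$ is centered, inside the expectation we may subtract from $(W_{k-1})_{hf}$ its value at $V_{hh}=0$. The difference is bounded by at most $2^k$ terms $\omega_{k-1}|(W_j)_{hf}|$. Cauchy--Schwarz in $h$ gives $|\E(W_k)_{ef}|\le2^k\E\omega_{k-1}$.

With $l=\lceil2\log N\rceil$, taking a maximum over $N^2$ entries costs only a constant in $L^l$. Hence
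\[
\|\omega_k\|_{L^l}\le C\sqrt l\,2^k\|\omega_{k-1}\|_{L^l}.
\]
Let $m=\lceil(\log\log N)^2\rceil$. Iterating gives $\|\omega_m\|_{L^l}\le N^{-c+o(1)}$, so $\omega_m\le N^{-c/2}$ w.h.p.

\emph{The missed directions.} We have $J^2=(1-2\alpha_N)J+\alpha_N(1-\alpha_N)I$, and a similar identity for $V$. Use them to write $M=(\Pi(I-D_1)\Pi)^m$ as $x_0I+x_1V$ plus alternating words in $J,V$ that contain $J$. The coefficients have total size at most $C^m$. Thus
\[
M_{ee}\le x_0+x_1V_{ee}+C^mN^{-c/2}.
\]

The same expansion holds for two free projections $\bar\Pi,\bar D$ of traces $\alpha_N,p_1$. Apply to it the state $x\mapsto\tau(\sigma x\sigma)/\tau(\sigma)$, with $\sigma=\bar D$ or $\sigma=1-\bar D$. By freeness, every alternating word containing $J$ has value zero. So both possible values of $x_0+x_1V_{ee}$ are at most $\|\bar\Pi(1-\bar D)\bar\Pi\|^m$. Since $\alpha_N<p_1$, the known spectrum of a product of free projections \cite{ms} gives
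\[
\|\bar\Pi(1-\bar D)\bar\Pi\|=\Bigl(\sqrt{\alpha_Np_1}+\sqrt{(1-\alpha_N)(1-p_1)}\Bigr)^2\le1-2c_0
\]
for some $c_0>0$ and all large $N$.

Let $\Pi_0$ project onto the eigenvectors of $\Pi D_1\Pi$ in the range of $\Pi$ with eigenvalue at most $c_0$. Then $\Pi_0\preceq(1-c_0)^{-m}M$. W.h.p., therefore,
\[
\max_e(\Pi_0)_{ee}\le\Bigl(\frac{1-2c_0}{1-c_0}\Bigr)^m+N^{-c/2+o(1)}\le\frac1{\log^2N}.
\]

\emph{The second mask.} By \eqref{eq:chernoff}, $\Pi_0D_2\Pi_0\succeq\frac\kappa2\Pi_0$ w.h.p. For $x$ in the range of $\Pi$, write $x'=\Pi_0x$ and $x''=x-x'$. Then
\[
\|Dx\|\ge\|D_1x\|\ge\sqrt{c_0}\,\|x''\|,\qquad\|Dx\|\ge\|D_2x\|\ge\sqrt{\kappa/2}\,\|x'\|-\|x''\| .
\]
Together these give $\|x\|\le C\|Dx\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}, Item 1}\label{app:above}
Let $P$ be as in Definition~\ref{def:range}. Put $Q=I-P$, $\delta_n=\tau_n(P)$ and $T=\{M\in\mathbb{S}^n:QMQ=0\}$. Choose $p_0\in(p_c(\delta),p)$ and $\kappa=(p-p_0)/3$. We may assume that $G$ contains independent graphs $G_0,G_1,G_2,G_3$ of densities $p_0,\kappa,\kappa,\kappa$. Write $M\equiv M'$ if $M$ and $M'$ agree outside $\Omega$. We will construct $Z^\star\equiv0$ with $Z^\star=QZ^\star Q$ positive definite on the range of $Q$.

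\paragraph{An approximate certificate.}
Apply Proposition~\ref{prop:transfer} in setting (D) to the complement of $G_0$, which has density $1-p_0<1-p_c(\delta)$. With the choice \eqref{eq:sos}, we get $Z=QZQ\succeq cQ$. Its residual $R_0=\cP_{G_0^c}Z$ satisfies $Z\equiv R_0$ and, w.h.p.,
\begin{equation}\label{eq:R0}
|R_0|_\infty\le n^{-1/4},\qquad\max_i(R_0^2)_{ii}\le C\varepsilon^2 .
\end{equation}

\paragraph{A bounded correction map.}
Since $Q=(1-\delta_n)I-P^\circ$, we may define
\begin{equation}\label{eq:J}
\cJ(M):=M-\frac{QMQ}{(1-\delta_n)^2}=\frac{P^\circ M+MP^\circ}{1-\delta_n}-\frac{P^\circ MP^\circ}{(1-\delta_n)^2}.
\end{equation}
In the basis $(E_e)$, its entries $\cJ_{ef}$ have size at most $C|P^\circ|_\infty$. The orthogonal projection onto $T$ is $\cP_T=\alpha_n\mathrm{Id}+(1-\alpha_n)\cJ$, where $\alpha_n=\delta_n(2-\delta_n)$. Also $p_0>p_c(\delta)\ge\delta(2-\delta)$.

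Let $\cP_0$ keep the diagonal and the entries in $G_0$. It dominates a random coordinate projection of density $p_0$ on $\mathbb{S}^n$. Lemma~\ref{lem:sampling} gives, w.h.p.,
\begin{equation}\label{eq:inj}
\cP_T\cP_0\cP_T\succeq c'\,\cP_T .
\end{equation}
Condition on a graph $G_0$ satisfying \eqref{eq:R0} and \eqref{eq:inj}. With the inverse taken on $T$, set
\[
\cC(M)=M-\cP_0(\cP_T\cP_0\cP_T)^{-1}\cP_TM .
\]
Then $\cC(M)\equiv M$, $\cC(M)=Q\,\cC(M)Q$ and $\|\cC(M)\|_F\le C\|M\|_F$.

\paragraph{The exact certificate.}
For $j=1,2,3$, let $\xi^{(j)}$ have zero diagonal and off-diagonal entries $1-\mathbf 1_{G_j}/\kappa$. Define
\[
N_j=\xi^{(j)}\circ R_{j-1},\qquad R_j=\cJ(N_j),\qquad Z^\star=Z-\frac{Q(N_1+N_2)Q}{(1-\delta_n)^2}-\cC(N_3).
\]
Clearly $Z^\star=QZ^\star Q$. Since $N_j\equiv R_{j-1}$,
\[
Z^\star=Z-(N_1-R_1)-(N_2-R_2)-\cC(N_3)\equiv0 .
\]
It remains to bound the corrections in operator norm.

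The map $\cJ$ is bounded in both Frobenius and operator norm. Hoeffding's inequality gives $\E|R_j|_\infty\le C\sqrt{\log n}\,\E|R_{j-1}|_\infty$. So all terms $\E|R_j|_\infty\log^{3/2}n$ below are $o(1)$. The rows of $R_1$ have norm at most $C\|N_1\|$. Two uses of \eqref{eq:rows} give
\begin{equation}\label{eq:N12}
\E\|N_1\|+\E\|N_2\|\le C\varepsilon+o(1).
\end{equation}

\paragraph{The last correction.}
For a linear map $\cL$ from $\mathbb{S}^n$ to matrices with $n$ columns, let $\cL^\uparrow(M)$ be the vertical stack of the matrices $M_e\cL(E_e)$. Then
\begin{equation}\label{eq:stack}
\cL^\uparrow(M)^\top\cL^\uparrow(M)=\sum_eM_e^2\,\cL(E_e)^\top\cL(E_e).
\end{equation}
Put $\cL_3=\cC$, $\cL_2=\cL_3^\uparrow\cJ$ and $\cL_1=\cL_2^\uparrow\cJ$. These maps are bounded in Frobenius norm, and their outputs have polynomially many rows.

Given $R_{j-1}$, apply \eqref{eq:bbvh} to $\cL_j(N_j)=\sum_f\xi^{(j)}_fA_f$, where $A_f=(R_{j-1})_f\cL_j(E_f)$. The parameter $v$ is at most $C|R_{j-1}|_\infty$. By \eqref{eq:stack}, the first variance term is $\|\cL_j^\uparrow(R_{j-1})\|$. For $j=3$ the matrices $A_f$ are symmetric, so the second variance term equals the first. For $j=1,2$,
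\[
\sum_fA_fA_f^\top=L\bigl(\Xi\otimes I_n\bigr)L^\top,\qquad\Xi=\cJ\,\mathrm{diag}\bigl((R_{j-1})_f^2\bigr)\,\cJ^\top,
\]
where $L$ is block diagonal with blocks $\cL_{j+1}(E_e)$. This matrix has norm at most $C|R_{j-1}|_\infty^2$. In all three cases,
\[
\E\|\cL_j(N_j)\|\le C\,\E\|\cL_j^\uparrow(R_{j-1})\|+o(1).
\]
For $j=2,3$ we have $\cL_j^\uparrow(R_{j-1})=\cL_{j-1}(N_{j-1})$. Chaining the three bounds and applying \eqref{eq:stack} three times gives
\begin{equation}\label{eq:chain}
\E\|\cC(N_3)\|\le C\Bigl\|\sum_ev_e\,\cC(E_e)^2\Bigr\|^{1/2}+o(1),\qquad v_e=\sum_{f,g}\cJ_{ef}^2\,\cJ_{fg}^2\,(R_0)_g^2 .
\end{equation}

We claim that $v_e\le C\varepsilon^2/n$ for every $e$. Let $\Theta=P^\circ\circ P^\circ$ and $V=R_0\circ R_0$. By \eqref{eq:J}, if a random symmetric matrix has independent entries with variance profile $U$, then its image under $\cJ$ has variance profile at most $C(\Theta U+U\Theta+\Theta U\Theta)$. Applying this twice, for $e=\{i,j\}$ we get
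\[
v_e\le C\sum_{0\le k,l\le2,\ k+l\ge2}(\Theta^kV\Theta^l)_{ij}.
\]
Both $\Theta$ and $V$ are symmetric and nonnegative, with row sums at most $1$ and $C\varepsilon^2$, respectively. By Definition~\ref{def:range}, the rows of $\Theta$ have squared norm at most $C/n$. So $|\Theta^2|_\infty\le C/n$, which handles the terms with $k=2$ or $l=2$. For the remaining term, $(\Theta V\Theta)_{ij}\le(C/n)\|V\|\le C\varepsilon^2/n$. This proves the claim.

For a unit vector $x$, the map $M\mapsto\cC(M)x$ has rank at most $n$ and bounded norm. Its squared Hilbert--Schmidt norm is $x^\top\sum_e\cC(E_e)^2x$. Hence $\sum_e\cC(E_e)^2\preceq CnI$, and \eqref{eq:chain} gives $\E\|\cC(N_3)\|\le C\varepsilon+o(1)$.

\paragraph{Uniqueness.}
By the last bound, \eqref{eq:N12} and Markov's inequality, $Z^\star\succeq\frac c2Q$ with probability at least $1-C\varepsilon-o(1)$. On this event, let $Y$ be any completion of $K$. Put $M=D(Y-K)D$, with $D$ from Definition~\ref{def:range}. Then $M$ vanishes on $\Omega$, and $QMQ=QDYDQ\succeq0$. Therefore
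\[
0=\Tr(Z^\star M)\ge\tfrac c2\Tr(QMQ).
\]
So $M\in T$, and \eqref{eq:inj} forces $M=0$. Since $\varepsilon$ was arbitrary, $K$ is the only completion w.h.p. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:cor}
We check that the hypotheses hold almost surely, and then condition on the embeddings. Let $X$ have rows $z_i$, and let $D=\mathrm{diag}(\|z_i\|)$. The range of $DKD=XX^\top$ is a uniformly random $r$-dimensional subspace. Concentration on the orthogonal group gives $|P^\circ|_\infty\le C\sqrt{\log n/n}$ with summable failure probability. The off-diagonal part of each row of $P$ has length at most one and uniformly random direction. By concentration on the sphere, its $\ell_4$ norm is at most $Cn^{-1/4}$, except with probability $e^{-c\sqrt n}$. Thus $K$ has flat range almost surely.

Under the additional assumption on $\Sigma$, the matrix $A=XX^\top/\Tr\Sigma$ almost surely has a limiting spectral law, by the Marchenko--Pastur theorem. The usual Gaussian singular value bounds keep its nonzero eigenvalues in a compact subset of $(0,\infty)$. Its law is invariant under orthogonal conjugation, so the same concentration shows that it is flat. Finally, $\|z_i\|^2/\Tr\Sigma=1+O(\sqrt{\log n/n})$ uniformly in $i$. Hence $\|K^m-A^m\|\le n^{-1/2+o(1)}$ for every fixed $m$, and $K$ is flat with the same law. \qed

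\end{appendices}
\end{document}
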